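# *A priori* probabilistic bounds for robust counterpart optimization: optimality within a universal factor for box uncertainty sets with independent parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

The size of an uncertainty set is usually chosen through an *a priori* bound on the probability of constraint violation. We determine the best such bound, up to a universal factor, for a linear constraint with a box uncertainty set and independent parameters of known distribution. The distributions may differ and need not be symmetric, bounded or integrable. We give an explicit bound $B$ and prove that no valid *a priori* bound is smaller than $B/36$, or than $B/11$ when $B\le 1/4$. The exponential bounds of Guzman, Matthews and Floudas, and all bounds obtained from convex majorants, can exceed $B$ by an arbitrarily large factor.

The proof also gives an inequality for arbitrary independent random variables. The probability that a sum of $n$ of them is positive is at most 36 times the largest such probability for a sum of at most $n$ independent copies of one of them. As the latter probability tends to zero, the best constant lies between $1+e$ and $9$. The corresponding reduction to one distribution fails for ellipsoidal and polyhedral sets.

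## 1. Introduction

Robust counterpart optimization protects a constraint against every parameter realization in an uncertainty set. Soyster (1973) used a set containing all possible realizations. Ben-Tal and Nemirovski (2000) and Bertsimas and Sim (2004) showed that smaller sets suffice when a small probability of violation is acceptable. An *a priori* bound relates this probability to the size of the set before the model is solved, so any slack in the bound leads to a needlessly large set.

Known distributions permit tighter bounds. Kang et al. (2013) and Li et al. (2012) used moment generating functions for this purpose. Guzman et al. (2017) sharpened their bounds for box and ellipsoidal sets and extended them to asymmetric distributions. Bertsimas et al. (2021) later treated general convex sets under sub-Gaussian assumptions. These exponential bounds replace the indicator of violation by a convex function. The best such replacement leads to conditional value-at-risk (Rockafellar and Uryasev, 2000; Nemirovski and Shapiro, 2007). For the box set, the resulting bounds remain true under arbitrary dependence (see also Louart and Tan, 2026). They therefore leave open how much can be gained from independence.

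For the box set, the question is how likely a weighted average of independent variables can be to exceed a given level. Exact answers are known in special cases. A single parameter is the worst case for symmetric log-concave distributions (Proschan, 1965; Lagoa et al., 2005). For Bernoulli variables, the question is the storage allocation problem, in which equal weights on a subset need not be optimal (Leong et al., 2012). Daskalakis et al. (2014) gave an additive approximation scheme for that problem when the success probabilities are bounded away from zero. The general tail comparisons of Montgomery-Smith (1993) and Hitczenko and Montgomery-Smith (2001) lose a constant factor in the level, which can change the probability by an unbounded factor.

The work closest in method is that of Kesten and Maller (1994). They characterized divergence in probability of a random walk by comparing a truncated mean with a tail probability. A comparison of that kind underlies our lower bound. Their result is asymptotic and concerns identically distributed terms with equal weights.

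We allow any finite list of independent parameters and keep the level unchanged. Theorem 1 gives a new *a priori* bound for the box set, and Theorem 2 shows that it is optimal within a universal factor for every such list. Theorem 3 shows that mixing distributions and weights raises the probability by at most a constant factor over repeating one distribution with equal weights. To our knowledge, these are the first such results without assumptions on the distributions. We do not determine the sharp constants.

Section 2 fixes the setting, and Section 3 proves the bounds. Section 4 discusses their evaluation. Section 5 compares them with existing bounds and gives examples limiting further improvement. Section 6 concludes, and two lemmas are proved in Appendix A.

## 2. Background

### 2.1. Modeling considerations

We consider one uncertain constraint and omit its index:

$$
\sum_j a_jx_j+\sum_{j\in J}\xi_j\hat a_jx_j\le b,\qquad J=\{1,\dots,n\}. \tag{1}
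$$

Throughout, $\xi_1,\dots,\xi_n$ are independent real random variables with known distributions, and $\hat a_j>0$.

### 2.2. Uncertainty sets

The box set of size $\Psi>0$ is $\{\xi:\|\xi\|_\infty\le\Psi\}$. It gives the robust counterpart

$$
\sum_j a_jx_j+\Psi\sum_{j\in J}\hat a_j|x_j|\le b. \tag{2}
$$

The ellipsoidal and polyhedral sets use the $2$-norm and the $1$-norm instead, and may be intersected with $[-1,1]^n$. They appear only in Section 5.4.

### 2.3. Probabilistic bounds

An *a priori* bound may depend on $\Psi$ and on the distributions, but it must hold for the robust solutions of every model. The smallest valid bound is

$$
P^*(\Psi):=\sup_{c\in\mathbb R^n}\Pr\Big\{\sum_{j\in J}\big(c_j\xi_j-|c_j|\Psi\big)>0\Big\}. \tag{3}
$$

Indeed, if $x$ satisfies (2), then violation of (1) implies the event in (3) with $c_j=\hat a_jx_j$. Conversely, consider minimizing $z$ subject to $\sum_j\xi_jx_j-z\le0$ and $x=c$. The robust solution has $z=\Psi\|c\|_1$ and is infeasible exactly on that event.

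Let $\Lambda_j(\theta)=\ln\mathbf E[e^{\theta\xi_j}]$. Under their respective hypotheses, the bounds (GMF6), (GMF7), (GMF9) and (GMF10) of Guzman et al. (2017) reduce for the box set to

$$
\exp\Big(\inf_{\theta>0}\big\{-\theta\Psi+\max_{j\in J,\ \sigma=\pm1}\Lambda_j(\sigma\theta)\big\}\Big). \tag{4}
$$

More generally, let $Z$ denote the sum in (3). A *convex majorant bound* is one obtained from $\Pr\{Z>0\}\le\mathbf E[\varphi(Z)]$, where $\varphi$ is nonnegative, nondecreasing and convex with $\varphi(0)\ge1$. The function $\varphi$ may depend on $c$.

## 3. *A Priori* Bounds for Arbitrary Known Distributions

For $\lambda\ge1$, define the bounded nondecreasing function

$$
f_\lambda(y):=\begin{cases} y/(1-y) & \text{if } y\le 1/2,\\ 1 & \text{if } 1/2<y<1,\\ \lambda & \text{if } y\ge1.\end{cases}
$$

Thus $f_\lambda(y)=f_1(y)+(\lambda-1)\mathbf 1\{y\ge1\}$. In place of the cumulant generating function we use

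$$
H_j(\lambda):=\sup_{\theta\in\mathbb R}\mathbf E\big[f_\lambda(\theta\xi_j-|\theta|\Psi)\big],
$$

which lies in $[0,\lambda]$ for every distribution. The new bound is

$$
B(\Psi):=\min\Big\{1,\ \inf_{\lambda\ge1}\frac{1+\sum_{j\in J}H_j(\lambda)}{\lambda}\Big\}. \tag{BOX}
$$

### 3.1. Upper bounds

**Theorem 1.** *For any independent $\xi_1,\dots,\xi_n$ and any $\Psi>0$,*

$$P^*(\Psi)\le B(\Psi).$$

*Proof.* We show that, for any independent real random variables $Y_1,\dots,Y_n$ and any $\lambda\ge1$,

$$
\lambda\Pr\Big\{\sum_jY_j>0\Big\}\le1+\sum_j\sup_{t>0}\mathbf E\big[f_\lambda(Y_j/t)\big]. \tag{5}
$$

The theorem follows by taking $Y_j=c_j\xi_j-|c_j|\Psi$.

The idea is to measure each term on a scale set by the other terms. Fix $\eta>0$ and real numbers $y_1,\dots,y_n$ with sum $w$. Put

$$
M=\max\{\eta,y_1,\dots,y_n\},\qquad M_j=\max\big(\{\eta\}\cup\{y_k:k\ne j\}\big),
$$

$$
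D=\max\{M,-w\},\qquad t_j=\max\{M_j,\ y_j-w\}.
$$

Then $t_j>0$, and $t_j$ depends only on the $y_k$ with $k\neq j$. Also, $t_j-y_j=\max\{M_j-y_j,-w\}$. We claim that

$$
f_1(y_j/t_j)\ge y_j/D. \tag{6}
$$

There are three cases.

- If $y_j\le0$, then $M_j=M$ and $t_j-y_j\ge D$. Hence $f_1(y_j/t_j)=y_j/(t_j-y_j)\ge y_j/D$.
- If $0<y_j\le t_j/2$, then $0<t_j-y_j\le D$, and the same conclusion holds.
- If $y_j>t_j/2$, then $f_1(y_j/t_j)=1\ge y_j/D$.

Summing (6) gives $\sum_jf_1(y_j/t_j)\ge w/D\ge-1$.

If $w>n\eta$, then $w/D>0$. Moreover, a largest term $y_k$ satisfies $y_k\ge M_k$ and $y_k>y_k-w$, so $y_k/t_k\ge1$. This term contributes an extra $\lambda-1$ when $f_1$ is replaced by $f_\lambda$. In all cases, therefore,

$$
\lambda\,\mathbf 1\{w>n\eta\}\le1+\sum_jf_\lambda(y_j/t_j).
$$

Substitute $Y_j$ for $y_j$ and take expectations. Since $t_j$ is independent of $Y_j$, the $j$th expectation is at most the $j$th supremum in (5). Letting $\eta\downarrow0$ proves (5). $\square$

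A closed form is available in terms of

$$
\omega_j:=\max_{\sigma=\pm1}\ \sup_{u\ge\Psi}\ \frac u\Psi\Pr\{\sigma\xi_j>u\}.
$$

Taking left limits shows that $\Pr\{\pm\xi_j\ge u\}\le\omega_j\Psi/u$ for $u>\Psi$.

**Corollary 1.1.** *If $\mathbf E[\xi_j]=0$ and $\mathbf E|\xi_j|<\Psi$ for all $j\in J$, then*

$$
B(\Psi)\le\max_{j\in J}\frac{\omega_j}{\omega_j+1-\mathbf E|\xi_j|/\Psi}. \tag{BOX$'$}
$$

*Proof.* For $t>0$ and all real $z$,

$$
f_1\Big(\frac{z-\Psi}{t}\Big)\le\frac{2\max\{z,0\}-\Psi}{t+\Psi}.
$$

The two sides agree at $z=0$ and at $z=\Psi+t/2$. Between these points the left side is convex and the right side is affine. Outside them the inequality follows from monotonicity and $f_1\le1$.

Since $2\mathbf E[\max\{\pm\xi_j,0\}]=\mathbf E|\xi_j|$, we obtain

$$
\mathbf E\Big[f_\lambda\Big(\frac{\pm\xi_j-\Psi}{t}\Big)\Big]\le\frac{\mathbf E|\xi_j|-\Psi+(\lambda-1)\omega_j\Psi}{t+\Psi}.
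$$

Thus $H_j(\lambda)=0$ whenever $(\lambda-1)\omega_j\le1-\mathbf E|\xi_j|/\Psi$. Every $\lambda\ge1$ satisfying these inequalities for all $j$ gives $B(\Psi)\le1/\lambda$. $\square$

**Remark 1.** Suppose in addition that each function $u\Pr\{\pm\xi_j>u\}$ is nonincreasing for $u\ge\Psi$. Then $\omega_j\le P^*(\Psi)$, so

$$B(\Psi)\le \frac{P^*(\Psi)}{1-\max_j\mathbf E|\xi_j|/\Psi}.$$

For such distributions the bound is asymptotically exact as $\Psi/\max_j\mathbf E|\xi_j|\to\infty$, uniformly in $n$.

### 3.2. Lower bounds

The converse uses the function

$$
\phi_L(y):=\begin{cases}-1&\text{if }y\le-1,\\ y&\text{if }|y|<1,\\ L&\text{if }y\ge1.\end{cases}
$$

Lemma 1 of Appendix A bounds $\sum_j\mathbf E[\phi_L(Y_j)]$ when no subsum of the $Y_j$ is likely to be positive. Lemma 2 bounds $f_{L/2}$ by a mixture of rescalings of $\phi_L$.

**Theorem 2.** *For any independent $\xi_1,\dots,\xi_n$ and any $\Psi>0$,*

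$$
P^*(\Psi)\ge\min\Big\{\frac1{36},\ \frac{B(\Psi)}{9+8B(\Psi)}\Big\}.
$$

*In particular, every valid a priori bound for the box set is at least $B(\Psi)/36$, and at least $B(\Psi)/11$ if $B(\Psi)\le1/4$.*

*Proof.* Let $0<p\le1/36$ and $L=1/(4p)-2$, so that $L\ge7$. Suppose that $Y_1,\dots,Y_n$ are independent and that each of their subsums is positive with probability at most $p$. The variables $Y_j/v$ have the same property for every $v>0$. Hence

$$
\sum_j\mathbf E\big[f_{L/2}(Y_j)\big]
\overset{1}{\le}\int\sum_j\mathbf E\big[\phi_L(Y_j/v)\big]\,\pi(dv)
\overset{2}{\le}\frac18. \tag{7}
$$

Step 1 is Lemma 2, whose measure $\pi$ has total mass $1/2$. Step 2 is Lemma 1.

If $P^*(\Psi)\le p$, then (7) applies to $Y_j=\theta_j\xi_j-|\theta_j|\Psi$ for all $\theta_1,\dots,\theta_n$. Taking the supremum over each $\theta_j$ separately gives $\sum_jH_j(L/2)\le1/8$. Therefore

$$
B(\Psi)\le\frac{9/8}{L/2}=\frac{9p}{1-8p}. \tag{8}
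$$

If $0<P^*(\Psi)\le1/36$, take $p=P^*(\Psi)$ and rearrange. If $P^*(\Psi)=0$, let $p\downarrow0$. If $P^*(\Psi)>1/36$, there is nothing to prove. $\square$

**Remark 2.** Theorem 2 also limits the possible reduction in set size. Let $0<\epsilon\le1/4$. If any valid method certifies a box at level $\epsilon/11$, then by (8) the bound (BOX) certifies the same box at level $\epsilon$.

**Remark 3.** Both proofs apply whenever the distribution of the $j$th term ranges, separately for each $j$, over a family closed under multiplication by nonnegative constants. One defines $P^*$ and $H_j$ as suprema over these families. This covers sign-restricted decisions, boxes with unequal or asymmetric sides, and independent parameters whose distributions are only known to lie in given classes.

Bound (4) does not depend on the number of parameters. For symmetric distributions, the best bound with this property has a simple order of magnitude.

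**Corollary 2.1.** *Suppose that each $\xi_j$ is symmetric about $0$ and that $\omega:=\max_j\omega_j\le1/14$. Then $B(\Psi)\le4\omega$. Any bound valid for arbitrarily many independent parameters with these distributions is at least $\omega/5$.*

*Proof.* If $\omega=0$, every $H_j$ vanishes and both claims hold. Otherwise, let $L=1/(2\omega)\ge7$. By symmetry, for $t>0$,

$$
\mathbf E\Big[\phi_1\Big(\frac{\xi_j-\Psi}t\Big)\Big]
=-\frac12\mathbf E\Big[\phi_1\Big(\frac{\xi_j+\Psi}t\Big)-\phi_1\Big(\frac{\xi_j-\Psi}t\Big)\Big].
$$

The difference on the right is nonnegative. When $|\xi_j|\le\Psi$, it is at least $\min\{1,2\Psi/t\}\ge\Psi/(\Psi+t)$. Thus

$$
\mathbf E\Big[\phi_L\Big(\frac{\xi_j-\Psi}t\Big)\Big]\le\frac{\Psi}{\Psi+t}\Big((L-1)\omega-\frac{1-2\omega}2\Big)=0.
$$

Lemma 2 gives $H_j(L/2)=0$ for all $j$, so $B(\Psi)\le2/L=4\omega$.

For the converse, fix $j$ and $u\ge\Psi$. Let $q=\Pr\{\xi_j>u\}$ and $m=\lfloor u/\Psi\rfloor$, so that $mq\le\omega$. A sum of $m$ independent copies of $\xi_j$ exceeds $m\Psi$ if one copy exceeds $u$ and the others lie in $[-u,u]$ with a nonnegative sum. By symmetry, this has probability at least

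$$
\frac{mq}2(1-2q)^{m-1}\ge\frac{mq}{2}(1-2\omega)\ge\frac3{14}\cdot\frac{uq}{\Psi}.
$$

Take the supremum over $j$ and $u$. $\square$

Upper estimates of this form, with the supremum taken over all $u>0$, follow from the classical truncation proof of the weak law of large numbers. Here only $u\ge\Psi$ enters, which is what permits a matching lower bound.

### 3.3. Reduction to one distribution

In (4), only the least favorable cumulant generating function matters. The next theorem gives a counterpart for the probabilities themselves.

**Theorem 3.** *Let $X_1,\dots,X_n$ be independent real random variables, and let $S_{j,m}$ be a sum of $m$ independent copies of $X_j$. Put*

$$p=\max_{1\le j\le n}\ \max_{1\le m\le n}\Pr\{S_{j,m}>0\}.$$

*Then $\Pr\{X_1+\dots+X_n>0\}\le36p$. If $p\le1/36$, the right side may be replaced by $9p/(1-8p)$.*

*Proof.* The cases $p=0$ and $p>1/36$ are immediate. Otherwise, let $L=1/(4p)-2$. Applying (7) to $n$ independent copies of $X_j/t$ gives

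$$\mathbf E[f_{L/2}(X_j/t)]\le\frac1{8n}\qquad\text{for all }j\text{ and all }t>0.$$

By (5), the probability is at most $(9/8)/(L/2)=9p/(1-8p)\le36p$. $\square$

**Corollary 3.1.** *Let $\bar\xi_{j,m}$ be the average of $m$ independent copies of $\xi_j$, and let*

$$p(\Psi)=\max_{j\in J}\ \max_{\sigma=\pm1}\ \max_{1\le m\le n}\Pr\{\sigma\bar\xi_{j,m}>\Psi\}.$$

*Then $P^*(\Psi)\le36p(\Psi)$. If the $\xi_j$ are identically distributed, then also $P^*(\Psi)\ge p(\Psi)$.*

*Proof.* Apply Theorem 3 to $X_j=c_j\xi_j-|c_j|\Psi$. For the second claim, take $m$ entries of $c$ equal to $\sigma$ and the rest equal to zero. $\square$

## 4. Implementation

Since $f_\lambda$ is nondecreasing, $B(\Psi)$ is nonincreasing in $\Psi$, and a set size can be found by bisection. With $\beta=1/\lambda\in(0,1]$, the expression minimized in (BOX) becomes $\beta+\sum_j\beta H_j(1/\beta)$. It is convex in $\beta$, because each $\beta H_j(1/\beta)$ is a supremum of affine functions.

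Each $H_j$ requires a one-dimensional maximization that need not be concave. Evaluation on a grid alone does not certify the bound. However, for $X=\pm\xi_j-\Psi$ and $0\le\theta_1\le\theta\le\theta_2\le\infty$,

$$
f_\lambda(\theta X)\le\max\{f_\lambda(\theta_1X),f_\lambda(\theta_2X)\},
$$

where the value at $\theta_2=\infty$ is a limit. Any finite partition of $[0,\infty]$ therefore yields a valid upper estimate. Corollaries 1.1 and 2.1 avoid this step when their hypotheses hold.

We do not claim that (BOX) is always below (4). The smaller of the two may be used.

## 5. Comparisons of *a priori* bounds

### 5.1. Case Study 1: Common distributions

The first row of Table 1 is Example 2 of Guzman et al. (2017), which has two standard normal parameters and one Laplace parameter of unit variance. The second row has any number of parameters distributed as $E-1$, where $E$ is exponential with mean one.

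**Table 1.** Box sizes for a violation probability $\epsilon$.

| Distributions | $\epsilon$ | Bound (4) | Best convex majorant | (BOX′) | Necessary size |
|---|---|---|---|---|---|
| Normal and Laplace | 0.10 | 2.94 | 1.85 | 1.60 | 1.28 |
| Centered exponential | 0.01 | 6.64 | 4.61 | 3.82 | 3.60 |

The convex majorant entries are the largest marginal conditional values-at-risk, $(1+\ln5)/\sqrt2$ and $\ln100$. The necessary sizes are the largest marginal $(1-\epsilon)$-quantiles, rounded down. In the first row that quantile is also sufficient, by the log-concave results cited in Section 1.

The monotonicity condition of Remark 1 holds in both rows. At $\Psi=1.60$, the pairs $(\omega_j,\mathbf E|\xi_j|)$ are approximately $(0.0548,0.798)$ and $(0.0520,0.707)$, so (BOX′) is below $0.1$. At $\Psi=3.82$, the pair is $(e^{-4.82},2/e)$, so (BOX′) is below $0.01$.

### 5.2. Case Study 2: An unbounded loss for convex majorants

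Fix an integer $N\ge1$, let $\Psi=1$, and give every parameter the distribution

$$
\Pr\{\xi=2^k\}=\Pr\{\xi=-2^k\}=\frac{2^{-k}}{4N},\qquad k=1,\dots,N,
$$

with the remaining mass at zero. Dividing $\xi$ and $\Psi$ by $2^N$ puts this symmetric example on $[-1,1]$.

Here $\mathbf E|\xi|=1/2$ and $\omega_j\le1/(2N)$. For every $n$, Corollary 1.1 gives

$$
P^*(1)\le B(1)\le\frac1{N+1}.
$$

Every convex majorant bound is at least $1/4$. To see this, take $c=(1,0,\dots,0)$ and write $z_+=\max\{z,0\}$. Convexity gives $\varphi(z)\ge(1+\theta z)_+$ for some $\theta\ge0$. On the support of $\xi$,

$$
\big(1+\theta(\xi-1)\big)_+\ge\begin{cases}(1-\theta)\mathbf 1\{\xi\ge0\}+\theta\xi_+&\text{if }\theta\le1,\\ \xi_+&\text{if }\theta\ge1.\end{cases}
$$

Both expressions have expectation at least $1/4$.

Bound (4) even tends to one. Put $\theta_N=\ln(4N2^N)/(2^N-1)$. For $\theta\ge\theta_N$, the atom at $2^N$ alone gives $\mathbf E[e^{\theta(\xi-1)}]\ge1$. For $0<\theta\le\theta_N$, Jensen's inequality gives $\mathbf E[e^{\theta(\xi-1)}]\ge e^{-\theta_N}$.

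For $N=19$, bound (4) thus exceeds $0.9999$, while (BOX) is at most $0.05$.

### 5.3. Case Study 3: Limits on the constants

*The factor in Theorem 2 cannot be less than 2, even for small probabilities.* Let $n=2$, $\Psi=1$ and $0<q\le1/2$. Let each parameter take the values $2$ and $-2$ with probability $q$ each, and be zero otherwise. Violation requires a parameter with the largest $|c_j|$ to equal $2\operatorname{sgn}c_j$, so $P^*(1)=q$. Taking $\theta=1$ gives $H_j(\lambda)\ge\lambda q-1/2$, so $B(1)\ge2q$.

*The constant in Theorem 3 cannot be less than $1+e$, even as $p\to0$.* For an integer $k\ge2$, put

$$
n=k^3,\qquad q=\frac1k,\qquad\eta=\frac1{k^2},\qquad p_k=\frac{\eta}{eq(1-q)}.
$$

For $j\le k^2$, let $X_j=(n+2)^{-j}Z_j$, where $Z_j$ equals $-n$, $1$ or $0$ with probabilities $q$, $\eta$ and $1-q-\eta$. For $k^2<j\le n$, let $X_j$ equal $1$ with probability $p_k/n$ and $0$ otherwise. All variables are independent.

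A sum of $m\le n$ copies of $Z_j$ is positive only if some copy equals $1$ and none equals $-n$. This has probability at most $m\eta(1-q)^{m-1}\le p_k$, since $me^{-qm}\le1/(eq)$. A union bound gives the same estimate for the second type of variable. Hence $p\le p_k\sim1/(ek)$.

The sum of the first $k^2$ variables has absolute value less than one and has the sign of its first nonzero term. It is positive with probability

$$
\frac{\eta}{q+\eta}\Big(1-(1-q-\eta)^{k^2}\Big)\sim ep_k.
$$

Independently, some variable of the second type equals one with probability asymptotic to $p_k$. Either event makes the whole sum positive, so

$$\Pr\{X_1+\dots+X_n>0\}\ge(1+e-o(1))\,p_k.$$

The first block alone shows that, for identically distributed variables, unequal weights can beat all equal weightings of subsets by a factor approaching $e$.

### 5.4. Case Study 4: Other uncertainty sets

Let $n=2$, and let $U$ be the ellipsoidal or polyhedral set of size one. Intersecting with $[-1,1]^2$ changes neither set. Let $\xi_1$ take the values $\pm1$ with probability $q$ each, and be zero otherwise. Let $\xi_2=\pm1/2$ with equal probabilities.

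The point $(1,1/2)$ lies outside $U$ and has probability $q/2$. A separating hyperplane shows that the worst-case violation probability is at least $q/2$.

Two independent copies of $\xi_1$ leave $U$ with probability $4q^2$, and two copies of $\xi_2$ never leave $U$. Mixing the distributions therefore raises the worst-case probability by a factor of at least $1/(8q)$. No constant-factor reduction to one distribution holds for these four sets.

## 6. Conclusion

For a linear constraint with independent parameters and a box uncertainty set, (BOX) determines the best *a priori* bound within a factor of 36. The guaranteed factor tends to 9 as the bound tends to zero. Exponential and other convex majorant bounds can be improved by an arbitrarily large factor, whereas (BOX) can be improved by at most a constant.

In the limit of small probabilities, the best constant lies in $[2,9]$ for Theorem 2 and in $[1+e,9]$ for Theorem 3. We leave open their exact values, as well as a comparable formula for the other uncertainty sets.

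## Appendix A. Lemmas for theorems in Section 3

The proof of Lemma 1 combines the first-exit argument behind Ottaviani's inequality with a stopping identity for truncated means. Dean et al. (2008) used the latter device for nonnegative item sizes in the stochastic knapsack problem.

**Lemma 1.** *Let $0<p\le1/36$ and $L=1/(4p)-2$. Let $Y_1,\dots,Y_n$ be independent, with $\Pr\{\sum_{j\in I}Y_j>0\}\le p$ for every $I\subseteq\{1,\dots,n\}$. Then*

$$\sum_j\mathbf E[\phi_L(Y_j)]\le\frac14.$$

*Proof.* Write $h_j=\mathbf E[\phi_L(Y_j)]$. Deleting variables preserves the hypothesis, so we may assume that all $h_j\ge0$ and that at least one variable remains.

Call an ordered list $A$ of distinct indices *quiet* if all the corresponding terms and all their partial sums lie in $(-1,1)$. Let $r(A)$ be the probability that $A$ is quiet, with $r(\emptyset)=1$.

We first prove the following claim. If $A$ is nonempty, $0<s\le1$, and $r(A')\ge s$ for every shorter list $A'$, then

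$$
s\sum_{j\in A}h_j\le r(A)-1+\frac1{4s}. \tag{A.1}
$$

Relabel so that $A=(1,\dots,m)$, and put $S_k=Y_1+\dots+Y_k$, with $S_0=0$. Let $T$ be the first $k\le m$ for which $|Y_k|\ge1$ or $|S_k|\ge1$, and let $T=\infty$ if there is none. Define

$$V=\sum_{k=1}^m\mathbf 1\{T\ge k\}\,\phi_L(Y_k).$$

The event $\{T\ge k\}$ says that $(1,\dots,k-1)$ is quiet. It is independent of $Y_k$ and has probability at least $s$. Therefore

$$
\mathbf E[V]\ge s\sum_{k=1}^mh_k. \tag{A.2}
$$

For an upper estimate, introduce the events

$$
\begin{aligned}
E_1&=\{T=\infty,\ S_m>0\}, & E_2&=\{T<\infty,\ Y_T\ge1\},\\
E_3&=\{T<\infty,\ |Y_T|<1,\ S_T\ge1\}, & E_4&=\{T<\infty,\ |Y_T|\ge1,\ S_{T-1}>0\}.
\end{aligned}
$$

If $T=\infty$, then $V=S_m\le\mathbf 1_{E_1}$. If $T<\infty$ and $|Y_T|<1$, then $V=S_T$, which is either at most $-1$ or in $[1,2)$. If $T<\infty$ and $|Y_T|\ge1$, then $V=S_{T-1}+\phi_L(Y_T)$ and $S_{T-1}\le\mathbf 1_{E_4}$. Consequently,

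$$
V\le-\mathbf 1\{T<\infty\}+\mathbf 1_{E_1}+(L+1)\mathbf 1_{E_2}+3\cdot\mathbf 1_{E_3}+\mathbf 1_{E_4}. \tag{A.3}
$$

If $Y_k\ge1$ and the list obtained by deleting $k$ is quiet, then $T=k$ and $S_m>0$. These events are disjoint for different $k$, so

$$
\Pr(E_2\cap\{S_m>0\})\ge s\sum_k\Pr\{Y_k\ge1\}\ge s\Pr(E_2).
$$

Similarly, if $E_3\cap\{T=k\}$ occurs and $(k+1,\dots,m)$ is quiet, then $S_m>0$. These two events are independent, so summing over $k$ gives

$$\Pr(E_3\cap\{S_m>0\})\ge s\Pr(E_3).$$

The events $E_1,E_2,E_3$ are disjoint, and $E_1\subseteq\{S_m>0\}$. Since $\Pr\{S_m>0\}\le p$,

$$
\Pr(E_1)+\Pr(E_2)+\Pr(E_3)\le p/s. \tag{A.4}
$$

For the last event, use $\Pr\{S_{k-1}>0\}\le p\le(p/s)\Pr\{T\ge k\}$:

$$
\begin{aligned}
\Pr(E_4)&\le\sum_k\Pr\{S_{k-1}>0\}\Pr\{|Y_k|\ge1\}\\
&\le\frac ps\sum_k\Pr\{T=k,\ |Y_k|\ge1\}\le\frac ps.
\end{aligned} \tag{A.5}
$$

As $L+1\ge3$, relations (A.3)–(A.5) give

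$$\mathbf E[V]\le r(A)-1+\frac{(L+2)p}{s}=r(A)-1+\frac1{4s}.$$

Together with (A.2), this proves (A.1).

Suppose now that some list has $r(A)<1/2$, and choose a shortest one. With $s=1/2$, inequality (A.1) gives $0\le r(A)-1/2$, a contradiction. Hence $s:=\min_Ar(A)$ lies in $[1/2,1]$.

Appending indices cannot increase $r$, so this minimum is attained by a list containing every index. Applying (A.1) to that list yields

$$
\sum_jh_j\le\frac{s-1+1/(4s)}{s}=\Big(1-\frac1{2s}\Big)^2\le\frac14.\qquad\square
$$

**Lemma 2.** *Let $\pi$ be the measure on $(0,1]$ with density $2v/(1+v)^3$ on $(0,1)$ and an atom of mass $1/4$ at $1$. Its total mass is $1/2$. For every $L\ge7$ and every real $y$,*

$$f_{L/2}(y)\le\int\phi_L(y/v)\,\pi(dv).$$

*Proof.* For $0\le u<1$, direct integration gives

$$
\pi((0,u])=\frac{u^2}{(1+u)^2},\qquad\int_{(u,1]}\frac{\pi(dv)}v=\frac1{(1+u)^2}.
$$

The total mass follows from the first identity. Denote the integral in the lemma by $F(y)$. Then

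$$
F(y)=\begin{cases}-1/2&\text{if }y\le-1,\\ y/(1-y)&\text{if }-1<y\le0,\\ (Ly^2+y)/(1+y)^2&\text{if }0<y<1,\\ L/2&\text{if }y\ge1.\end{cases}
$$

The inequality is immediate outside $(0,1)$, and on $(0,1)$ it suffices to take $L=7$. For $0<y\le1/2$,

$$(7y+1)(1-y)-(1+y)^2=4y(1-2y)\ge0,$$

so $F(y)\ge y/(1-y)$. For $1/2\le y<1$,

$$7y^2+y-(1+y)^2=(2y-1)(3y+1)\ge0,$$

so $F(y)\ge1$. $\square$
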